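# A non-interior continuation method without line search for monotone LCP based on a frozen symmetric perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fang's smoothing symmetric perturbed minimum function (SSPM-function), one parameter both perturbs and smooths the minimum, and it is driven to zero under the control of a line search. We ask whether the line search can be dropped if the perturbation is instead kept at a fixed level $\mu$ in the Newton matrix. For monotone linear complementarity problems the answer is governed by an absolute constant. If $\mu\ge 1.005$, unit Newton steps drive the distance to the solution set to zero on every solvable problem, from every starting point, and for every nonincreasing sequence of smoothing parameters tending to zero. If that sequence decreases geometrically, the iterates converge R-linearly to a solution. On the other hand, there is $\mu_1>1$ such that for each $0<\mu\le\mu_1$ the method can be attracted to a cycle, even with a symmetric positive definite matrix. Examples show that no value of $\mu$ works for a one-sided perturbation, or for all $P$-matrices.

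*Keywords:* non-interior continuation method, linear complementarity, symmetric perturbation, full Newton step, global convergence, cycling

*MSC 2020:* 90C33, 65K15, 49M15

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $f(x)=Mx+q$. The linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^\top f(x)=0.\tag{1}$$

The problem and the matrix are called monotone if $x^\top Mx\ge0$ for all $x$.

Non-interior continuation methods apply Newton's method to smoothed reformulations of (1). They obtain global convergence from a line search [8], [12], [16], [20], or by following a path inside a prescribed neighbourhood, as in the recent polynomial method [6] for conic programs. Fang's method [8], which covers nonlinear $P_0$-problems, uses one linear system and one line search per iteration. It is built on the case $\nu=\mu$ of the function

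$$\varphi(\mu,\nu,a,b):=(1+2\mu)(a+b)-\sqrt{(a-b)^2+4\nu^2}.\tag{2}$$

Here $\nu$ smooths $2\min\{a,b\}$, while $2\mu(a+b)$ perturbs it symmetrically. In [8] the perturbation supplies coercivity. We ask whether it can also do the work of the line search: *if the perturbation is frozen in the Newton matrix and removed from the right-hand side, is there one value of $\mu$ for which unit steps solve every solvable monotone LCP, and how large must it be?*

Known global results for unit steps need special matrices. The plain Newton-min method can cycle for $P$-matrices [3]. In its absolute value form it converges when the Cayley transform of $M$ is small, for instance of spectral norm below $1/3$, and under $M$-matrix hypotheses; see [2], [10], [11] and the recent account in [5].

The work closest to ours concerns regularized semismooth Newton methods for monotone equations. Without smoothing, our step is such a step for the Douglas–Rachford residual. Xiao, Li, Wen and Zhang [21] safeguard these steps by projections and an adaptive parameter, and Deng, Hu, Deng and Wen [7] search over the parameter. For minimization problems the objective provides an acceptance test [1]. The unsmoothed step is also a proximal step with relative error at most $1/\mu$. Rockafellar's theory [18] requires summable errors. Solodov and Svaiter [19] allow a constant relative error but add a projection, which cannot be omitted for general monotone operators. Thus these results do not cover the plain iteration.

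We prove the following.

(i) Let $\mu\ge1.005$. On every solvable monotone LCP, the distance from the iterates to the solution set tends to zero. The starting point is arbitrary, and so is the nonincreasing sequence $\nu_k\to0$. No line search, neighbourhood, projection or acceptance test is used.

(ii) In the same setting, the residual is $O(\sqrt{\log k/k})$ if $\sum\nu_k^2<\infty$. If $\nu_k$ decreases geometrically, the whole sequence converges R-linearly. Neither statement needs a bounded solution set, strict complementarity or nonsingularity.

(iii) There is $\mu_1>1$ such that (i) fails for every $0<\mu\le\mu_1$ and every such sequence $\nu_k$, even for symmetric positive definite matrices. The critical perturbation is therefore located to within half a percent, and it is not $1$.

(iv) For every $\mu>0$, statement (i) fails if $2\mu(a+b)$ is replaced by $2\mu a$, or if monotone matrices are replaced by $P$-matrices.

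Section 2 collects preliminary facts, and Section 3 states the algorithm. Section 4 proves (i) and (ii), and Section 5 proves (iii) and (iv). Section 6 concludes.

The norm $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions act on vectors componentwise. We put $t_+:=\max\{t,0\}$ and $\operatorname{sgn}0:=1$. The vector of ones is $\mathbf 1$, and $\Theta$ is the solution set of (1). Throughout,
$$\theta:=2\mu,\qquad \tau:=1+2\mu .$$

## 2. Preliminaries and a two-parameter SSPM-function

### 2.1. Preliminaries

We use one external result. It is Robinson's upper Lipschitz theorem for polyhedral multifunctions, applied to the inverse of $x\mapsto\min\{x,f(x)\}$.

**Lemma 2.1** ([17]). *If $\Theta\neq\emptyset$, there are $\kappa,\varepsilon_0>0$ such that $\operatorname{dist}(x,\Theta)\le\kappa\|\min\{x,f(x)\}\|$ whenever $\|\min\{x,f(x)\}\|\le\varepsilon_0$.*

Following Minty [15], we work with the variables
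$$s:=x+f(x),\qquad d:=x-f(x),$$
and we put $R:=|d|-s=-2\min\{x,f(x)\}$. A superscript on $x$ is inherited by $s$, $d$ and $R$.

**Lemma 2.2.** (i) *If $M$ is monotone, then $x\mapsto s$ is bijective and*
$$d=Ts+p,\qquad T:=(I-M)(I+M)^{-1},\quad p:=-(I+T)q,\quad \|T\|\le1.\tag{3}$$
*For $x^*\in\Theta$ and any $x$,*
$$(s-s^*)^\top R\le-\tfrac12\|R\|^2.\tag{4}$$

(ii) *Every pair $(T,p)$ with $T$ symmetric and $\|T\|<1$ arises from an LCP with a symmetric positive definite matrix.*

*Proof.* (i) We have $\|(I+M)x\|^2-\|(I-M)x\|^2=4x^\top Mx\ge0$, and $I+M$ is invertible. This gives (3). Since $s^*=|d^*|$,
$$\|s-s^*+R\|=\big\||d|-|d^*|\big\|\le\|s-s^*\|,$$
and squaring gives (4).

(ii) Take $M=(I+T)^{-1}(I-T)$ and $q=-(I+T)^{-1}p$. ∎

### 2.2. The SSPM-function and its properties

For $\nu\ge0$ let $\psi_\nu(d):=\sqrt{d^2+4\nu^2}$, with the convention $\psi_0':=\operatorname{sgn}$. Applying (2) to the pairs $(x_i,f_i(x))$ gives
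$$\Phi(\mu,\nu,x):=\tau s-\psi_\nu(d).$$
Its Jacobian in $x$, a generalized Jacobian if $\nu=0$, is
$$\Phi'_x(\mu,\nu,x)=\tau(I+M)-\operatorname{diag}(\psi_\nu'(d))(I-M).$$

The next representation goes back to Chen and Mangasarian [4]. Let $\rho$ be the probability measure on $\mathbb R$ with density $2(t^2+4)^{-3/2}$. It satisfies $\int|t|\,d\rho=2$.

**Lemma 2.3.** *For $d\in\mathbb R$ and $0\le\nu'\le\nu$,*
$$\psi_\nu(d)=\int|d-\nu t|\,d\rho(t),\qquad \psi_\nu'(d)=\int\operatorname{sgn}(d-\nu t)\,d\rho(t),\tag{5}$$
$$0\le\psi_\nu(d)-\psi_{\nu'}(d)\le2(\nu-\nu'),\qquad |d|\,(\psi_\nu(d)-|d|)\le2\nu^2.\tag{6}$$

*Proof.* The case $\nu=0$ is immediate. For $\nu>0$, both sides of the first identity are even in $d$, agree at $0$, and have the same second derivative. Differentiating that identity gives the second one. The first bound in (6) is the triangle inequality in $\mathbb R^2$. The other follows from $\psi_\nu(d)-|d|=4\nu^2/(\psi_\nu(d)+|d|)$. ∎

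## 3. The algorithm and its well-definedness

**Algorithm 3.1** (Continuation with a frozen symmetric perturbation).

*Step 0.* Choose $\mu>0$, $x^0\in\mathbb R^n$, and numbers $\nu_0\ge\nu_1\ge\dots\ge0$ with $\nu_k\to0$. Set $k:=0$.

*Step 1.* Solve
$$\Phi'_x(\mu,\nu_k,x^k)\,\Delta x^k=-\Phi(0,\nu_k,x^k).\tag{7}$$

*Step 2.* Set $x^{k+1}:=x^k+\Delta x^k$ and $k:=k+1$, and return to Step 1.

**Remark 3.2.** Since $\Phi$ is affine in $\mu$, equation (7) is the Newton equation for $\Phi=0$ in the variables $(\mu,x)$ with $\Delta\mu=-\mu$. The algorithm takes the full step in $x$ and leaves $\mu$ unchanged. The choice $\nu_k\equiv0$ is allowed.

Put $B_k:=\operatorname{diag}(\psi'_{\nu_k}(d^k))$ and
$$r^k:=\psi_{\nu_k}(d^k)-s^k,\qquad w^k:=\psi_{\nu_k}(d^{k+1})-\psi_{\nu_k}(d^k)-B_k(d^{k+1}-d^k).$$
By convexity, $w^k\ge0$.

**Theorem 3.3.** *If $M$ is monotone, Algorithm 3.1 is well-defined, and*
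$$\tau(s^{k+1}-s^k)=r^k+B_k(d^{k+1}-d^k),\qquad \|s^{k+1}-s^k\|\le\|r^k\|/\theta,\tag{8}$$
$$\theta(s^{k+1}-s^k)+w^k=\psi_{\nu_k}(d^{k+1})-s^{k+1}.\tag{9}$$

*Proof.* The matrix in (7) is $(\tau I-B_kT)(I+M)$, and $\|B_kT\|\le1=\tau-\theta$. Hence it is nonsingular and (8) holds. Substituting (8) into the definition of $w^k$ gives (9). ∎

## 4. Convergence analysis

In this section $M$ is monotone and $\mu\ge1.005$, that is, $\theta\ge2.01$.

We construct a potential, comparable to the squared residual, which no step can increase. It comes from a scalar inequality whose extra terms have a nonpositive sum over the coordinates. This way of arguing is borrowed from control theory; compare [13]. Define
$$c:=\frac{\tau(49+70\theta)}{4\theta^2},\qquad \omega:=\frac1{4\tau}\Big(\frac{105}{106}\theta^2-4\Big),\qquad h(r,D):=r^2+c\,\big(r-\tfrac75D\big)_+^2 .$$
The number $c$ decreases in $\theta$ and is below $36$ at $\theta=2$, so $c\le36$. Also $\omega>0$, because $105\cdot2.01^2>424$.

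**Lemma 4.1.** *Let $r,d,d^+\in\mathbb R$ and $\sigma=\operatorname{sgn}d$. Put*
$$v=\frac{r+\sigma(d^+-d)}{\tau},\qquad w=|d^+|-\sigma d^+,\qquad r^+=\theta v+w .$$
*Then*
$$h(r^+,|d^+|)+\omega w^2+\theta v^2\le h(r,|d|)+\theta(d^+-d)^2.\tag{10}$$

*Proof.* Let $A:=\tau c$ and $L:=5\tau/2$. We need three facts:
$$A+L^2=\frac{\tau^2(1+L)^2}{\theta^2},\qquad A\ge106,\qquad A\Big(\frac25-\frac1\tau\Big)\ge2\tau.\tag{11}$$
The first is a direct expansion. For the second, $A=\frac{35}2\theta+\frac{189}4+\frac{42}\theta+\frac{49}{4\theta^2}$ increases on $[2,\infty)$ and exceeds $106$ at $2$. The third is equivalent to $100\theta^2-112\theta-147\ge0$, which holds for $\theta\ge2$.

Write $D=|d|$, $u=\sigma d^+$ and $y=r-D$. Then $v=(y+u)/\tau$ and $w=|u|-u$. The two positive parts occurring in (10) are
$$m=\big(y-\tfrac25D\big)_+,\qquad m^+=\Big(\frac{\theta y-u}{\tau}-\frac25|u|\Big)_+ .$$
Using $(d^+-d)^2=(\tau v-r)^2$, we compute
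$$
\begin{aligned}
J&:=\tau\big[r^2-(r^+)^2+\theta(d^+-d)^2-\theta v^2\big]\\
&=\tau^2(r-\theta v)^2-2\theta\tau vw-\tau w^2\\
&=(\tau D+y-\theta u)^2-2\theta w(y+u)-\tau w^2 .
\end{aligned}
$$
Inequality (10) is equivalent to
$$J+Am^2-A(m^+)^2\ge\tau\omega w^2.\tag{12}$$

Two observations will be used. First, $m\ge y-\frac25D$ gives
$$(1+L)y\le\tau D+y+Lm.\tag{13}$$
Second, Cauchy–Schwarz gives $(Z+Lm)^2\le(1+L^2/A)(Z^2+Am^2)$ for every real $Z$. By the identity in (11),
$$0\le\frac{\tau(1+L)}\theta\,\zeta\le Z+Lm\quad\Longrightarrow\quad A\zeta^2\le Z^2+Am^2.\tag{14}$$

*Case 1: $u\ge0$.* Here $w=0$ and $J=Z^2$ with $Z=\tau D+y-\theta u$. If $m^+=0$, then (12) is clear. Otherwise, since $(1+L)(1+2\tau/5)\ge\tau^2\ge\theta^2$, (13) yields
$$\frac{\tau(1+L)}\theta\, m^+=(1+L)y-\frac{(1+L)(1+2\tau/5)}{\theta}\,u\le Z+Lm .$$
Now (14) gives (12).

In the remaining cases $u<0$, so $w=2|u|$ and
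$$J=(\tau D+y)^2+2\theta|u|(\tau D-y)+(\theta^2-4)u^2,\qquad \tau\omega w^2=\Big(\frac{105}{106}\theta^2-4\Big)u^2 .$$

*Case 2: $u<0$ and $m^+>0$.* With $\zeta=\theta y/\tau$ we have $m^+=\zeta-(\frac25-\frac1\tau)|u|$. Thus $y>0$ and $m^+\le\zeta$. By (11), and by (13) and (14) with $Z=\tau D+y$,
$$A(m^+)^2\le A\zeta m^+\le A\zeta^2-2\theta y|u|\le(\tau D+y)^2+Am^2-2\theta y|u| .$$
So the left side of (12) is at least $(\theta^2-4)u^2$.

*Case 3: $u<0$ and $m^+=0$.* Since $y-\tau D\le m$, the left side of (12) is at least
$$(\theta^2-4)u^2-2\theta|u|m+Am^2\ge(\theta^2-4-\theta^2/A)u^2 .$$
As $A\ge106$, this proves (12). ∎

To include smoothing, we average over the kinks in (5). For $r,d\in\mathbb R$ define
$$H_\nu(r,d):=\inf\Big\{\int h\big(\xi(t),|d-\nu t|\big)\,d\rho(t):\ \xi\text{ bounded and measurable},\ \int\xi\,d\rho=r\Big\},$$
and for $x\in\mathbb R^n$ define
$$V(\nu,x):=\sum_{i=1}^nH_\nu\big(\psi_\nu(d_i)-s_i,\ d_i\big).$$

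**Lemma 4.2.** *With $C_0:=4000$, the following hold.*

(i) $\|\psi_\nu(d)-s\|^2\le V(\nu,x)\le37\|\psi_\nu(d)-s\|^2$.

(ii) $V(\nu_k,x^{k+1})\le V(\nu_k,x^k)-\omega\|w^k\|^2$.

(iii) *If $0\le\nu'\le\nu$, then* $\sqrt{V(\nu',x)}\le\sqrt{V(\nu,x)}+C_0\sqrt n\,(\nu-\nu')$.

*Proof.* (i) Jensen's inequality gives $H_\nu(r,d)\ge r^2$. The choice $\xi\equiv r$ gives $H_\nu(r,d)\le37r^2$.

(ii) Fix $i$ and an admissible $\xi$ with mean $r_i^k$. For each $t$ apply Lemma 4.1 to
$$(r,d,d^+)=\big(\xi(t),\ d_i^k-\nu_kt,\ d_i^{k+1}-\nu_kt\big).$$
The resulting functions $v(t)$, $w(t)$, $r^+(t)$ are bounded, since $0\le w(t)\le2|d_i^{k+1}-d_i^k|$. By (5), (8) and (9), their means are $s_i^{k+1}-s_i^k$, $w_i^k$ and $\psi_{\nu_k}(d_i^{k+1})-s_i^{k+1}$, respectively.

Integrate (10), apply Jensen's inequality to $v^2$ and $w^2$, take the infimum over $\xi$, and sum over $i$. We obtain
$$V(\nu_k,x^{k+1})+\omega\|w^k\|^2+\theta\|s^{k+1}-s^k\|^2\le V(\nu_k,x^k)+\theta\|d^{k+1}-d^k\|^2 .$$
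The claim follows from $\|T\|\le1$.

(iii) We first show that the infimum defining $H_\nu(r,d)$ is attained at some $\xi$ with $\xi_+\le37|r|$. If $r\le0$, take $\xi\equiv r$. If $r>0$, then for $\lambda>0$ let $\xi_\lambda(t)$ solve
$$\xi+c\big(\xi-\tfrac75|d-\nu t|\big)_+=\lambda .$$
We have $\lambda/37\le\xi_\lambda\le\lambda$, and $\xi_\lambda(t)$ is $1$-Lipschitz in $\lambda$. So $\xi_\lambda$ has mean $r$ for some $\lambda\in[r,37r]$. The function $h$ is convex in its first argument, and its derivative at $\xi_\lambda(t)$ is the constant $2\lambda$. Hence $\xi_\lambda$ is a minimizer.

Let $\Delta=\nu-\nu'$. By (6), passing from $\nu$ to $\nu'$ replaces a component $r$ of $\psi_\nu(d)-s$ by $r-\eta$, with $0\le\eta\le2\Delta$. Use $\xi-\eta$ as a test function. Subtracting $\eta$ does not increase the positive part in $h$, and $D\mapsto(\xi-\frac75D)_+^2$ is $\frac{14}5\xi_+$-Lipschitz on $D\ge0$. Therefore
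$$
\begin{aligned}
H_{\nu'}(r-\eta,d)-H_\nu(r,d)&\le4|r|\Delta+4\Delta^2+36\cdot\tfrac{14}5\cdot37\,|r|\Delta\int|t|\,d\rho\\
&\le2C_0|r|\Delta+C_0^2\Delta^2 .
\end{aligned}
$$
Sum over the components, and use $\sum_i|r_i|\le\sqrt{nV(\nu,x)}$. ∎

Now put
$$U_k:=\Big(\sqrt{V(\nu_k,x^k)}+(C_0+1)\sqrt n\,\nu_k\Big)^2,\qquad \Delta_k:=U_k-U_{k+1}.$$

**Lemma 4.3.** *There is an absolute constant $C_1$ such that*
$$\|R^k\|^2\le U_k\le C_1\big(\|R^k\|^2+n\nu_k^2\big),\tag{15}$$
$$\Delta_k\ge\omega\|w^k\|^2+n(\nu_k-\nu_{k+1})^2.\tag{16}$$

*Proof.* Since $\|r^k-R^k\|\le2\sqrt n\,\nu_k$, Lemma 4.2(i) gives (15). Parts (ii) and (iii) give
$$\sqrt{U_{k+1}}+\sqrt n(\nu_k-\nu_{k+1})\le\sqrt{V(\nu_k,x^k)-\omega\|w^k\|^2}+(C_0+1)\sqrt n\,\nu_k .$$
The square of the right side is at most $U_k-\omega\|w^k\|^2$, which proves (16). ∎

**Theorem 4.4** (Global convergence). *Let $M$ be monotone, $\Theta\ne\emptyset$ and $\mu\ge1.005$. There is a constant $C$, depending only on $\mu$, such that for all $x^*\in\Theta$ and $k\ge1$,*
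$$\|\min\{x^k,f(x^k)\}\|^2\le\frac Ck\Big(\|s^0-s^*\|^2+\|s^*\|^2\log k+n\sum_{j<k}\nu_j^2\Big).\tag{17}$$
*Moreover, $\operatorname{dist}(x^k,\Theta)\to0$.*

*Proof.* Below, $C$ denotes constants depending only on $\mu$. Put
$$E_j=\|s^j-s^*\|,\qquad g^j=\psi_{\nu_j}(d^{j+1})-|d^{j+1}|\ge0,\qquad e^j=g^j-w^j .$$
By (9), (6) and the nonnegativity of $g^j$ and $w^j$,
$$\theta(s^{j+1}-s^j)=R^{j+1}+e^j,\qquad \|e^j\|^2\le4n\nu_j^2+\|w^j\|^2.\tag{18}$$
Take the inner product of this identity with $s^{j+1}-s^*$ and use (4). This gives
$$\theta(E_{j+1}^2-E_j^2)\le-\|R^{j+1}\|^2+2(s^{j+1}-s^*)^\top e^j,\qquad E_{j+1}\le E_j+\|e^j\|/\theta.\tag{19}$$

We have $s^{j+1}=|d^{j+1}|-R^{j+1}$, and $s^*$, $g^j$, $w^j$ are nonnegative. Hence (6) yields
$$(s^{j+1}-s^*)^\top e^j\le2n\nu_j^2+\|R^{j+1}\|\|e^j\|+\|s^*\|\|w^j\| .$$
Inserting this into (19) and using (18), we get
$$\tfrac12\|R^{j+1}\|^2\le\theta(E_j^2-E_{j+1}^2)+12n\nu_j^2+2\|w^j\|^2+2\|s^*\|\|w^j\| .$$
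Since $U_j=U_{j+1}+\Delta_j$, Lemma 4.3 now gives
$$U_j\le2C_1\theta(E_j^2-E_{j+1}^2)+C(n\nu_j^2+\Delta_j)+C\|s^*\|\sqrt{\Delta_j}.\tag{20}$$

By (4), $\|R^0\|\le2E_0$, so $U_0\le C(E_0^2+n\nu_0^2)$. If $U_k\le U_0/k$, then (17) follows from (15). Suppose instead that $U_k>U_0/k$. For $j<k$, the last term of (20) is at most
$$\tfrac12U_j+C\|s^*\|^2\frac{\Delta_j}{U_j}\le\tfrac12U_j+C\|s^*\|^2\log\frac{U_j}{U_{j+1}} .$$
Summing (20) over $j<k$ and using $U_j\ge U_k$ gives
$$kU_k\le C\Big(E_0^2+U_0+n\sum_{j<k}\nu_j^2+\|s^*\|^2\log\frac{U_0}{U_k}\Big).$$
Since $U_0/U_k<k$, this proves (17).

Because $\nu_j\to0$, the right side of (17) tends to zero. Lemma 2.1 then gives $\operatorname{dist}(x^k,\Theta)\to0$. ∎

**Theorem 4.5** (Linear convergence). *Under the assumptions of Theorem 4.4, suppose that $\nu_{k+1}\le\delta\nu_k$ for some $\delta\in(0,1)$ and all $k$. Then $\{x^k\}$ converges R-linearly to a point of $\Theta$.*

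*Proof.* Constants $C$ may now also depend on $\delta$. By (16) and (18),
$$n\nu_k^2+\|e^k\|^2\le C\Delta_k.\tag{21}$$
By Theorem 4.4, Lemma 2.1 and (15), there is $\kappa_1$ with the following property: for every large $j$, some $x^*\in\Theta$ satisfies $E_j^2\le\kappa_1U_j$. Fix such $j$ and $x^*$. For $l\ge1$ put $\Sigma=\sum_{k=j}^{j+l-1}\|e^k\|$. By (21) and Cauchy–Schwarz, $\Sigma^2\le Cl(U_j-U_{j+l})$.

The second inequality in (19) gives $E_k\le E_j+\Sigma/\theta$ for $j\le k\le j+l$. Summing the first one then gives
$$\sum_{k=j+1}^{j+l}\|R^k\|^2\le\theta E_j^2+2(E_j+\Sigma/\theta)\Sigma\le C(E_j^2+\Sigma^2).$$
Together with (15), (21) and the monotonicity of $U_k$, this shows that
$$l\,U_{j+l}\le C_2\big(\kappa_1U_j+l(U_j-U_{j+l})\big),$$
where $C_2$ is independent of $j$ and $l$. Fix $l\ge2C_2\kappa_1$. Then
$$U_{j+l}\le\frac{C_2+1/2}{C_2+1}\,U_j$$
for all large $j$, so $U_k\to0$ R-linearly.

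Finally, (15), (18) and (21) give $\|s^{k+1}-s^k\|\le C\sqrt{U_k}$. Hence $s^k$, and with it $x^k$, converges R-linearly. The limit has $R=0$ and so solves (1). ∎

## 5. Sharpness and counterexamples

We construct a cycle whose coordinates are time shifts of a single periodic sequence. Circulant cycles of unregularized Newton iterations appear in [3], [10], and cycles built from roots of unity are used for the heavy-ball method in [9].

For a summable sequence write $\hat a(z)=\sum_ka_kz^k$, where $|z|=1$. For an $l$-periodic sequence, the sum is taken over one period and $z^l=1$. Put $X:=|1-z|^2=2-z-\bar z$.

**Lemma 5.1.** *There are $K_0>6$, an integer $l$, and an $l$-periodic real sequence $(a_k)$, with terms of both signs and no zero term, such that $u_k:=\operatorname{sgn}(a_{k-1})a_k$ satisfies*
$$|\hat u(z)|^2>(1+K_0X)\,|\hat a(z)|^2\qquad(z^l=1,\ z\ne1).$$

*Proof.* *Step 1: a polynomial inequality.* For Laurent polynomials $P,W$ put
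$$\mathcal E(P,W):=2\operatorname{Re}(W\bar P)+X|W|^2-6|P|^2 .$$
For $P_0=3-z$ and $W_0=6z$, expansion gives $\mathcal E(P_0,W_0)=0$ on the unit circle. Let
$$P_1=27z^{-2}-54z^{-1}+27+43z-30z^2,\qquad W_1=54z^{-1}.$$
The derivative of $\mathcal E(P_0+\varepsilon P_1,W_0+\varepsilon W_1)$ at $\varepsilon=0$ is twice the real part of
$$
\begin{aligned}
&\overline{(W_0-6P_0)}\,P_1+(P_0+XW_0)\overline{W_1}\\
&\qquad=(12z^{-1}-18)P_1+54z(-3+11z-6z^2)\\
&\qquad=30+1296(z^{-1}-z)-1134(z^{-2}-z^2)+324(z^{-3}-z^3).
\end{aligned}
$$
The derivative therefore equals $60$ at every point of the circle. Fix $\varepsilon>0$ so small that $P=P_0+\varepsilon P_1$ and $W=W_0+\varepsilon W_1$ satisfy $\mathcal E(P,W)>0$ on the circle.

*Step 2: a sequence with the same limit at both ends.* For small $\alpha>0$ put $\beta=\alpha^2$ and $\Gamma=(2+13\varepsilon)/\alpha$. Define $a_{-1}=27\varepsilon$, $a_0=0$, $a_1=3$, and
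$$
a_k=\begin{cases}\Gamma-\Gamma(1+\beta)^{k+2},&k\le-2,\\[2pt] \Gamma-(\Gamma-5-43\varepsilon)(1+\alpha)^{2-k},&k\ge2.\end{cases}
$$
All terms are positive except $a_{-2}=a_0=0$. The sequence $y_k=\Gamma-a_k$ is summable. Let
$$Q=(1+\alpha-z)(1+\beta-\bar z).$$
The two factors annihilate the geometric tails of $y$. Hence $P_\alpha:=Q\hat y$ contains only the powers $z^{-2},\dots,z^2$.

As $\alpha\to0$, we have $Q(1)\Gamma\to0$, $a_{-3}\to0$ and $a_3\to7+56\varepsilon$. So the coefficients of $P_\alpha$ tend to the second differences of
$$0,\quad0,\quad27\varepsilon,\quad0,\quad3,\quad5+43\varepsilon,\quad7+56\varepsilon .$$
These are exactly the coefficients of $P$.

On the circle, $\operatorname{Re}Q>X$ and $|\operatorname{Im}Q|\le\alpha\sqrt X$. The Laurent polynomial $W\overline{P_\alpha}$ has bounded degree and bounded real coefficients. Thus $|\operatorname{Im}(W\overline{P_\alpha})|\le C\sqrt X$, with $C$ independent of $\alpha$. Consequently
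$$
\begin{aligned}
|Q|^2\big(|\hat y+W|^2-(1+6X)|\hat y|^2\big)&=2\operatorname{Re}(QW\overline{P_\alpha})+|Q|^2|W|^2-6X|P_\alpha|^2\\
&\ge\operatorname{Re}Q\,\big(\mathcal E(P_\alpha,W)-2C\alpha\big).
\end{aligned}
$$
For a sufficiently small $\alpha$, which we now fix,
$$|\hat y+W|^2>(1+6X)|\hat y|^2\qquad(|z|=1).\tag{22}$$

*Step 3: periodization.* By compactness, (22) survives a small $\ell_1$-perturbation of $y$ and the replacement of $6$ by some $K_0>6$. We may therefore replace $a_{-2}$ and $a_0$ by small negative numbers, and set $a_k=\Gamma$ for $|k|\ge j$, where $j$ is large.

Then $u_k=a_k$, except that $u_{\pm1}=-a_{\pm1}$. So the transform of $(\Gamma-u_k)$ is $\hat y+W$. Repeat the block $|k|\le j$ with period $l=2j+1$. At an $l$th root of unity $z\ne1$, constants have zero transform. Hence $\hat a=-\hat y$ and $\hat u=-(\hat y+W)$ there, and the lemma follows. ∎

Define $\mu_1>0$ by $2\mu_1(1+2\mu_1)=K_0$. Since $K_0>6$, we have $\mu_1>1$.

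**Theorem 5.2** (Attracting cycles). *Let $0<\mu\le\mu_1$, and let $(\nu_k)$ be any sequence allowed in Algorithm 3.1. There are an LCP with a symmetric positive definite matrix and a nonempty open set of starting points from which the iterates approach a nonconstant periodic sequence. For these starting points, $\|\min\{x^k,f(x^k)\}\|$ has a positive limit.*

*Proof.* Take $a$ and $u$ from Lemma 5.1. Let $b$ be the $l$-periodic solution of $\tau b_k-\theta b_{k-1}=u_k$. Since $|\tau-\theta z|^2=1+\theta\tau X$ and $\theta\tau\le K_0$, we have $|\hat b(z)|>|\hat a(z)|$ for $z^l=1$, $z\ne1$.

Let $T_0$ be the real $l\times l$ circulant matrix whose Fourier multiplier is $\hat a/\hat b$ for $z\neq1$ and $0$ for $z=1$. Then $\|T_0\|<1$. Put $\mathbf a^k=(a_{k+i})_{i=1}^l$ and $\mathbf b^k=(b_{k+i})_{i=1}^l$. As $T_0$ commutes with shifts, $\mathbf a^k=T_0\mathbf b^k+p_0$ for all $k$, where $p_0$ is the mean of $a$ times $\mathbf 1$. Define
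$$
T=\frac12\begin{pmatrix}T_0+T_0^\top&T_0-T_0^\top\\T_0^\top-T_0&-T_0-T_0^\top\end{pmatrix},\quad
p=\begin{pmatrix}p_0\\-p_0\end{pmatrix},\quad
\bar s^k=\begin{pmatrix}\mathbf b^k\\\mathbf b^k\end{pmatrix},\quad
\bar d^k=\begin{pmatrix}\mathbf a^k\\-\mathbf a^k\end{pmatrix}.
$$
The matrix $T$ is symmetric. It maps $(v,v)$ to $(T_0v,-T_0v)$ and $(v,-v)$ to $(T_0^\top v,T_0^\top v)$. Hence $\|T\|=\|T_0\|<1$ and $\bar d^k=T\bar s^k+p$. Lemma 2.2(ii) supplies the LCP.

With $S_k=\operatorname{diag}(\operatorname{sgn}\bar d^k)$, the definition of $b$ gives
$$\tau\bar s^{k+1}-\theta\bar s^k=S_k\bar d^{k+1}.\tag{23}$$
This is (8) with $\nu_k=0$, so $(\bar s^k)$ is a nonconstant cycle of the unsmoothed method. Its residual vectors are permutations of one another. They are nonzero, since otherwise (8) would make the cycle constant.

Now let $2\gamma=\min_k|a_k|$, and assume for the moment that $\nu_0\le1$. If $\|s^k-\bar s^k\|\le\gamma$, then $d^k$ has the signs of $\bar d^k$, and its components have modulus at least $\gamma$. Therefore $\|B_k-S_k\|\le2\nu_k/\gamma$. By (6) and (8),
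$$\|\tau s^{k+1}-\theta s^k-S_kd^{k+1}\|\le C\nu_k,$$
where $C$ depends only on $\mu$ and the constructed problem. Subtracting (23) gives
$$(\tau-\|T\|)\,\|s^{k+1}-\bar s^{k+1}\|\le\theta\|s^k-\bar s^k\|+C\nu_k .$$
Suppose that $C\nu_0\le(1-\|T\|)\gamma$ and $\|s^0-\bar s^0\|<\gamma$. Then $\|s^k-\bar s^k\|\le\gamma$ for all $k$, by induction. Moreover $\|s^k-\bar s^k\|\to0$, because $\theta<\tau-\|T\|$ and $\nu_k\to0$.

Multiplying $q$, $x^0$ and all $\nu_k$ by one positive number multiplies the iterates by that number. This removes the restriction on $\nu_0$. ∎

It is natural to try letting the perturbation vanish with the residual. Without a safeguard, this fails too.

**Corollary 5.3.** *Let $\chi:(0,\infty)\to(0,\infty)$ satisfy $\chi(t_0)\le1$ for some $t_0$. Run Algorithm 3.1 with $\nu_k\equiv0$, using $\mu=\chi(\|\min\{x^k,f(x^k)\}\|)$ at step $k$. This method cycles on some LCP with a symmetric positive definite matrix.*

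*Proof.* Take the cycle (23) for $\mu=\chi(t_0)$, and scale it so that the constant value of $\|\min\{x,f(x)\}\|$ on it is $t_0$. ∎

The next two examples use $\nu_k\equiv0$ and an arbitrary $\mu>0$.

**Example 5.4** (A one-sided perturbation). Replace the term $2\mu(a+b)$ in (2) by $2\mu a$. The step $x\mapsto x^+$ is then determined by
$$
\begin{aligned}
x_i^++\mu(x_i^+-x_i)&=0&&\text{if }x_i<f_i(x),\\
f_i(x^+)+\mu(x_i^+-x_i)&=0&&\text{otherwise.}
\end{aligned}
$$
Take
$$M=\mu\begin{pmatrix}3&5&0\\0&3&5\\5&0&3\end{pmatrix},\qquad q=-4\mu\mathbf 1 .$$
The symmetric part of $M$ has eigenvalues $8\mu,\mu/2,\mu/2$. So the LCP and all the step equations are uniquely solvable.

At $x=(1,0,0)^\top$ we have $f(x)=\mu(-1,-4,1)^\top$. The point $x^+=(0,1,0)^\top$, for which $f(x^+)=\mu(1,-1,-4)^\top$, satisfies the step equations. By cyclic symmetry the iterates run through the three unit vectors forever.

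**Example 5.5** (A $P$-matrix). Let $\Pi$ be a cyclic permutation matrix of order three, and take $M=\varepsilon(I+3\Pi)$ with $\varepsilon>0$ and $q=-M\mathbf 1$. The principal minors of $M$ are $\varepsilon$, $\varepsilon^2$ and $28\varepsilon^3$, and the unique solution is $\mathbf 1$. The matrix in (7) has the form $D_1+D_2M$ with positive diagonal $D_1,D_2$, so it is nonsingular. The iteration map consists of finitely many invertible affine pieces.

Near $\mathbf 1$ this map is affine, with eigenvalues
$$\Big(1+\frac{\lambda}{\mu(1+\lambda)}\Big)^{-1},$$
where $\lambda$ runs over the eigenvalues of $M$. Two of these $\lambda$ have real part $-\varepsilon/2$ and modulus $O(\varepsilon)$. For small $\varepsilon$, the corresponding eigenvalues of the iteration have modulus greater than one. An orbit converging to $\mathbf 1$ must therefore eventually lie on one fixed line. The starting points of such orbits form a set of measure zero.

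## 6. Conclusions

On solvable monotone LCPs, the symmetric perturbation in the SSPM-function can replace the line search. Every fixed $\mu\ge1.005$ suffices, whatever the dimension, the data and the starting point. No $\mu\in(0,\mu_1]$ suffices, where $\mu_1>1$. We have not decided the values between $\mu_1$ and $1.005$.

The results concern affine $f$, and the rate proved is linear, whereas [8] obtains a locally quadratic rate under a nonsingularity assumption. We report no numerical experiments and claim no practical advantage over splitting methods such as that of [14], which also need no line search. The contribution is a global convergence theorem for the unsafeguarded Newton step, together with a nearly exact value of the perturbation it requires.
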